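# On Polynomial-Time Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many mistakes a polynomial-time online learner needs when the hypothesis class is given to it as a table. With unlimited time, the answer is the Littlestone dimension $d$. In polynomial time, the best published bound in terms of $d$ is $O(256^d)$. Our main result is a randomized learner that runs in almost linear time and makes $2^{O(\sqrt d\log d)}$ mistakes on every class. Furthermore, we show that every polynomial-time learner can be forced to make $2^{\Omega(\sqrt{d/\log d})}$ mistakes, assuming that planted subspaces are hard to detect. The upper bound is unconditional, whereas the hardness assumption is introduced here.

## 1 Introduction

Following recent work on efficient online learning (Assos et al., 2023; Kozachinskiy and Steifer, 2024; Attias et al., 2025), we ask how well a polynomial-time learner can predict when it receives the whole hypothesis class as a table of size $N$. Without a time limit, the optimal mistake bound is the Littlestone dimension $d$ (Littlestone, 1988). However, attaining this bound exactly is as hard as computing $d$ (Frances and Litman, 1998), and $d$ is hard even to approximate (Manurangsi and Rubinstein, 2017; Manurangsi, 2023). These results do not address learners that settle for more than $d$ mistakes. Manurangsi and Rubinstein (2017, Section 1.1) therefore asked whether an efficient learner can be approximately optimal.

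Two polynomial-time guarantees are known. The Halving algorithm makes at most $\log_2N$ mistakes, which is not bounded in terms of $d$. Assos et al. (2023) obtained $2^{O(d)}$ mistakes, and Kozachinskiy and Steifer (2024) obtained $O(256^d)$. The latter two learners access the class through an oracle, and exponentially many mistakes are unavoidable in their models (Kozachinskiy and Steifer, 2024; Attias et al., 2025). This leaves open whether the exponential dependence is inherent to polynomial time and, if it is not, what the correct dependence is.

Our main contribution is to show that it is not inherent. For every fixed $\epsilon>0$, we give a learner with total running time $O(N^{1+\epsilon})$ that makes $2^{O(\sqrt d\log d)}$ mistakes (Section 5). The learner looks about $\sqrt d$ rounds ahead on a random part of the domain. The lookahead either certifies about $\sqrt d$ further units of dimension or shows that few points are difficult to predict. Each outcome can be nested only $O(\sqrt d)$ times. Nesting the lookaheads directly would take superpolynomial time, so we replace each one by a much smaller random search tree (Section 4).

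Additionally, we show that the exponent $1/2$ is optimal under a hypothesis on detecting planted subspaces (Section 6). Under this hypothesis, the best mistake bound attainable in polynomial time is thus $2^{d^{1/2+o(1)}}$. We prove a statistical-query version of the hypothesis, but we have not derived it from a standard assumption.

Several ingredients have precedents. Our base case predicts the only label that preserves a certificate of large dimension. This is how predictions on significant inputs are determined by Frances and Litman (1998) and computed by Hasrati and Ben-David (2023). Recursing on the few points that violate a solution computed from a random sample is due to Clarkson (1995), and sampled lookahead trees were used for planning by Kearns et al. (2002). Our lower bound uses the observation of Manurangsi (2023, Lemma 21) that biclique-free tables have small dimension. Its concatenation step resembles that of Wu (2026), who proves query lower bounds for transductive learners that are not given the table.

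Section 2 reviews the required background, and Section 3 defines tests and lookahead values. Sections 4 and 5 prove the upper bound, and Section 6 proves the lower bound. Technical proofs appear in the appendices.

## 2 General Background

This section fixes our notation for online learning (Section 2.1) and our model of computation (Section 2.2).

### 2.1 Online learning

Let $\mathcal X$ be a finite domain and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a nonempty class. A *sample* is a set $U\subseteq\mathcal X\times\{0,1\}$. It is *realizable* if some $h\in\mathcal H$ agrees with all of its examples. We write $U^{x,y}=U\cup\{(x,y)\}$.

In each round, an adversary presents a point, the learner predicts its label, and the label is revealed. The examples must form a realizable sample.

A *tree of depth $t$* is a complete binary tree of depth $t$ whose internal nodes are labeled by points. Each of its $2^t$ branches defines a sample, in which a left turn gives the label 0 and a right turn gives the label 1. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a tree whose branches are all realizable.

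**Theorem 1 (Littlestone, 1988).** *The least mistake bound of a deterministic learner for $\mathcal H$ is $\mathrm{Ldim}(\mathcal H)$. The Halving algorithm, which follows the majority of the consistent hypotheses, makes at most $\log_2|\mathcal H|$ mistakes.*

The next lemma uses the counting argument of Ben-David et al. (2009).

**Lemma 2 (counting realizable branches).** *If $\mathrm{Ldim}(\mathcal H)\le d$, then a tree of depth $t$ has at most $8^d(9/8)^t$ realizable branches. Consequently, a union of $a$ classes of dimension at most $d$ has dimension at most $6d+2\log_2a$.*

*Proof.* Run an optimal deterministic learner along a realizable branch. The branch is determined by the set of at most $d$ rounds in which the learner errs. The number of such sets is at most $\sum_{i\le d}\binom ti\le 8^d\sum_i\binom ti8^{-i}=8^d(9/8)^t$. For the union, $2^t\le a\,8^d(9/8)^t$ implies $t\le 6d+2\log_2a$. ∎

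### 2.2 Efficient learners

The learner receives $\mathcal H$ as a binary *table* with $m$ rows and $n=|\mathcal X|$ columns, where rows may repeat. Its size is $N=mn$. A *polynomial-time learner* is a randomized algorithm that uses time $N^{O(1)}$ per round. It is told neither the dimension nor the order of the points.

Our upper bound holds against adaptive adversaries who see all past random choices of the learner. Our lower bound uses a fixed sequence of examples.

## 3 Setup and definitions

We now introduce tests (Section 3.1), the parameters of the learner (Section 3.2), and lookahead values (Section 3.3).

### 3.1 Tests and ambiguous points

Informally, a test accepts a sample when it can certify that many hypotheses remain consistent with it.

**Definition 3 (test).** A *test* is a function $F$ from samples to $\{0,1\}$ such that $F(U')\le F(U)$ whenever $U\subseteq U'$. It has *height $t$* if, whenever $F(U)=1$, some tree of depth $t$ has at least $(3/2)^t$ branches $P$ for which $U\cup P$ is realizable.

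The *realizability test* $F_{\mathcal H}$ accepts exactly the realizable samples and has height 0. If $\mathrm{Ldim}(\mathcal H)\le d$ and a test of height $t$ accepts some sample, then Lemma 2 gives $(4/3)^t\le8^d$. Hence
$$t\le 8d.\tag{1}$$

**Definition 4 (ambiguous point).** A point $x$ is *ambiguous* for a test $F$ and a sample $S$ if $F(S^{x,0})=F(S^{x,1})=1$. The set of such points is $\mathrm{Amb}(F,S)$.

This set can only shrink when $S$ grows or when $F$ is replaced by a smaller test. If $x$ is not ambiguous and the prediction $F(S^{x,1})$ differs from the true label $y$, then $F(S^{x,y})=0$.

### 3.2 Parameters

Fix $\epsilon\in(0,1]$. Until Section 5.2, we assume that we know an integer $d\ge\max\{2,\mathrm{Ldim}(\mathcal H)\}$ with
$$\ln N\ge Cd^2,\tag{2}$$
where $C$ is a sufficiently large constant depending only on $\epsilon$. Let
$$k=\lceil\sqrt d\,\rceil,\quad w=\lceil N^{\epsilon/k}\rceil,\quad s=\lceil N^{\epsilon/d}\rceil,\quad \theta=N^{-\epsilon/(2k)},\quad p=\lceil100\ln N\rceil,\quad K=500d/\epsilon.$$
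Here $k$ is the lookahead depth, $w$ is the width of a full lookahead, and $s$ is the width of a sparse one. Direct substitution, using (2), gives
$$K\ge60k,\qquad p\ge60kK,\qquad p\ge60k\ln(4w),\qquad(1-1/K)^p\ge e^{-2p/K}\ge N^{-\epsilon/(2d)}.\tag{3}$$
Further define
$$\Delta=\lceil11k/\epsilon\rceil,\qquad R=\lceil60Kk^2\rceil,\qquad M=R^\Delta=2^{O(\sqrt d\log d)}.$$
These will bound the depth of our recursion, its branching, and the number of mistakes. Each random step will fail with probability at most
$$\zeta=(2n+1)^M(2s)^k\exp\!\big(-N^{\epsilon/(2d)}/8\big).$$
Note that there are at most $(2n+1)^M$ samples of size at most $M$.

### 3.3 Lookahead values

**Definition 5 (lookahead values).** Let $F$ be a test, and let $W_1,\dots,W_k\subseteq\mathcal X$ be nonempty sets of size at most $w$, called *pools*. Set $V_0=\Psi_0=F$. For $1\le i\le k$, define
$$V_i(U)=\max_{x\in W_i}\big(V_{i-1}(U^{x,0})+V_{i-1}(U^{x,1})\big),$$
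$$g_i(U,x)=\Psi_{i-1}(U^{x,0})+\Psi_{i-1}(U^{x,1}),\qquad \Psi_i(U)=\Big(\sum_{x\in W_i}g_i(U,x)^p\Big)^{1/p}.$$

Thus $V_i$ counts the accepted branches of the best tree of depth $i$ built from the pools. The smoothed value $\Psi_i$ also reflects how many points are nearly best. Both are nonincreasing as the sample grows. Induction and (3) give
$$V_i\le\Psi_i\le w^{i/p}V_i\le2^{k+1}.\tag{4}$$

**Definition 6 (growth index).** If $F(S)=1$, the *growth index* at $S$ is the largest $j\in\{0,\dots,k\}$ such that $V_i(S)\ge1.75\,V_{i-1}(S)$ for all $1\le i\le j$.

## 4 Sparse tests

In this section, we turn a lookahead into a test that is cheap to evaluate (Section 4.1). We then show that it keeps accepting until the smoothed value has dropped (Section 4.2).

### 4.1 Properties of sparse tests

Fix a test $F$, pools $W_1,\dots,W_k$, and a sample $S$ with $F(S)=1$. Let $j$ be the growth index at $S$.

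**Definition 7 (sparse test).** Build a random search tree in which each node has a *level* $i$ and a *path* $P$, which is a sample. The root has level $j$ and path $\emptyset$. At a node of level $i\ge1$, draw $s$ points independently from $W_i$ according to
$$\pi(x)=g_i(S\cup P,x)^p\big/\Psi_i(S\cup P)^p,$$
or uniformly if the denominator is zero. Each drawn point $x$ receives two children of level $i-1$, with paths $P^{x,0}$ and $P^{x,1}$.

On a sample $U$, the *value* of a node of level 0 is $F(U\cup P)$. The value of any other node is the maximum, over its drawn points, of the sum of the values of the two children. The *sparse test* $F'$ accepts $U$ if the root has value at least $0.9\,V_j(S)$.

**Lemma 8 (properties of sparse tests).** *For every outcome of the draws, the following hold.*

1. *$F'$ is a test, $F'\le F$, and one evaluation of $F'$ needs at most $(2s)^j$ evaluations of $F$.*
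2. *If $F$ has height $t$, then $F'$ has height $t+j$.*
3. *Every $x\in\mathrm{Amb}(F',S)$ satisfies $V_j(S^{x,0})+V_j(S^{x,1})\ge1.8\,V_j(S)$.*

*Proof.* All node values are nonincreasing in $U$, so $F'$ is a test. If $F'(U)=1$, then $F(U\cup P)=1$ for some path $P$, and hence $F(U)=1$. There are $(2s)^j$ nodes of level 0. This proves the first claim.

If $j=0$, then $F'=F$ and the second claim is immediate. Otherwise, suppose that $F'(U)=1$. The maximizing points form a tree of depth $j$ with at least $0.9\cdot1.75^j\ge(3/2)^j$ branches $P$ such that $F(U\cup P)=1$. Below each such branch, attach the tree of depth $t$ provided by Definition 3. Below the other branches, attach arbitrary trees of depth $t$. The result has the $(3/2)^{t+j}$ required branches.

Finally, the value of the root on $U$ is at most $V_j(U)$, since its maxima range over subsets of the pools. Applying this to $S^{x,0}$ and $S^{x,1}$ proves the third claim. ∎

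### 4.2 Rejection forces the smoothed value to drop

We call $F'$ *good* if it accepts every sample $S'\supseteq S$ with
$$|S'|\le M\qquad\text{and}\qquad\Psi_j(S')\ge\Big(1-\frac1{20K}\Big)\Psi_j(S).$$
In particular, if $|S|\le M$, then a good sparse test accepts $S$ itself.

**Lemma 9 (sparsification).** *The sparse test is good with probability at least $1-\zeta$. This remains true if each point is only drawn with probability at least $\pi(x)/2$.*

The proof is given in Appendix A. Informally, at each node, either a drawn point retains nearly all of its value, or the smoothed value of the node has lost a $1/K$ fraction. Discarding the nodes of the second kind costs at most $K$ times the true loss. This factor is paid once, rather than once per level.

## 5 Polynomial-time learning with subexponentially many mistakes

We first give a learner that knows $d$ (Section 5.1) and then remove this assumption, together with (2) (Section 5.2).

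### 5.1 Refuting a test

The learner maintains the sample $S$ of examples on which it has erred, which is initially empty. The following procedure is called when $F(S)=1$ and returns once $F(S)=0$.

**Refute$(F)$**

1. Compute $Z=\mathrm{Amb}(F,S)$.
2. If $Z=\emptyset$, predict $F(S^{x,1})$ on each presented point $x$ until a mistake occurs. Add the correctly labeled example to $S$ and return.
3. Otherwise, form pools $W_1,\dots,W_k$, each from $w$ independent uniform draws from $Z$.
4. While $F(S)=1$, perform the following *phase*: compute the growth index at $S$, draw the sparse test $F'$, and call Refute$(F')$.

The learner runs Refute$(F_{\mathcal H})$, which never returns on a realizable sequence. We refer to calls with $Z=\emptyset$ as *leaf calls*. Only leaf calls make predictions, and each makes at most one mistake.

The pools of a call stay fixed over all of its phases. We call them *good* if, for every $0\le i<k$ and every sample $U$ with $|U|\le M$, the set
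$$Y_i(U)=\{x\in Z: V_i(U^{x,0})+V_i(U^{x,1})\ge1.8\,V_i(U)\}$$
either intersects $W_{i+1}$ or has at most $\theta|Z|$ elements. Since $Y_i(U)$ is determined by $W_1,\dots,W_i$, the pools fail to be good with probability at most $k(2n+1)^Me^{-\theta w}\le\zeta$.

**Lemma 10 (shape of the recursion).** *As long as $|S|\le M$ and all pools and sparse tests drawn so far are good, every call starts with $F(S)=1$, the recursion has depth at most $\Delta$, and each call starts at most $R$ phases.*

*Proof.* The first claim holds because a good sparse test accepts the sample at which it was drawn.

For the depth, consider a call with test $F$ and ambiguous set $Z$. Consider one of its phases, with current sample $S$ and growth index $j$, and let $Z'$ be the ambiguous set of the resulting child call. Since $F'\le F$ and the sample has only grown, $Z'\subseteq Z$. There are two cases.

- If $j=k$, the height increases by $k$, by Lemma 8. By (1), a chain of nested calls contains at most $8d/k\le8k$ such steps.
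- If $j<k$, then $V_{j+1}(S)<1.75\,V_j(S)$, so $Y_j(S)$ does not intersect $W_{j+1}$. By Lemma 8, $Z'\subseteq Y_j(S)$, and hence $|Z'|\le\theta|Z|$. After more than $2k/\epsilon$ such steps, the ambiguous set is empty.

The depth is therefore at most $8k+2k/\epsilon+1\le\Delta$.

For the number of phases, fix a call and an index $j$. The function $\Psi_j$ is fixed during the call, so $\Psi_j(S)$ never increases. At the start of a phase with growth index $j$, it lies in $[1,2^{k+1}]$ by (4). The phase ends only when its sparse test rejects, at which point $\Psi_j(S)$ has been multiplied by less than $1-1/(20K)$. Hence at most $1+20K(k+1)\ln2$ phases have index $j$. Summing over the $k+1$ indices gives at most $R$ phases. ∎

**Proposition 11 (learning with known dimension).** *Under the assumptions of Section 3.2, with probability at least $1-1/N$, the learner makes at most $M$ mistakes and uses total time $O(N^{1+14\epsilon})$, plus $O(\log N)$ per round.*

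*Proof.* Consider the execution before the first draw that is not good. Up to the start of an $(M+1)$st leaf call, we have $|S|\le M$, so Lemma 10 applies. A recursion tree of depth $\Delta$ and branching $R$ has at most $R^\Delta=M$ leaves, so that call is never started. Hence there are at most $M$ mistakes and at most $(\Delta+1)M$ calls.

It follows that a first bad draw, if there is one, is among the first $3(\Delta+1)M$ draws of a family of pools or of a sparse test. Goodness quantifies over all possible future samples. Each draw is therefore bad with conditional probability at most $\zeta$, whatever the adversary does. In Appendix B, we verify that $3(\Delta+1)M\zeta\le1/N$ and bound the running time. ∎

### 5.2 Learning without knowledge of the dimension

**Theorem 12 (subexponential mistake bound).** *For every fixed $\epsilon>0$, there is a randomized learner with the following guarantee. Given only the table of a class $\mathcal H$, it uses total time $O(N^{1+\epsilon})$, plus $O(\log N)$ per round, and makes $2^{O(\sqrt d\log d)}$ mistakes in expectation, where $d=\max\{2,\mathrm{Ldim}(\mathcal H)\}$.*

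*Proof.* Assume that $\epsilon\le1$, and use the preceding construction with $\epsilon/15$ in place of $\epsilon$. Previously seen points are answered from memory, so there are never more than $n$ mistakes.

Try the guesses $d'=2,3,\dots$ in order, as long as they satisfy (2), starting each from $S=\emptyset$. Abandon a guess if it exceeds the mistake bound or the time bound of Proposition 11, or if it makes a call with $F(S)=0$. When no guesses remain, run Halving, recomputing all predictions after each mistake. There are $O(\sqrt{\log N})$ guesses, so the time bound always holds.

The guesses $d'\le d$ together make $2^{O(\sqrt d\log d)}$ mistakes. If $d$ violates (2), these are the only guesses, and Halving adds at most $\log_2N=O(d^2)$ mistakes. Otherwise, the guess $d$ is abandoned with probability at most $1/N$, which adds at most $n/N\le1$ to the expectation. ∎

**Remark 13.** Refute reads the table only through $F_{\mathcal H}$. It escapes the exponential lower bounds for oracle-based learners because it knows the finite domain and tests samples containing points that have not yet been presented.

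## 6 Optimality of the exponent

In this section, we state our hardness hypothesis (Section 6.1) and show that it makes Theorem 12 tight up to logarithmic factors in the exponent (Section 6.2).

### 6.1 The planted subspace hypothesis

Fix integers $\kappa,D,E$, and let $q$ be a power of 4. A *null list* consists of $q^\kappa$ independent uniform vectors in $\mathbb F_q^E$. To obtain a *planted list*, start from a null list, choose a uniform $D$-dimensional subspace $L$ and a uniform set of $\sqrt q$ positions, and redraw the vectors in those positions uniformly from $L$.

**Hypothesis 14 (planted subspace).** *There is a constant $\beta\in(0,1]$ such that, for all fixed $\kappa,D,E$ with $D\ge\kappa$ and $2D\le E\le\beta\kappa D$, every randomized algorithm running in time $q^{\beta\kappa D}$ distinguishes null lists from planted lists with advantage $o(1)$ as $q\to\infty$.*

The hypothesis says that searching over all $D$-tuples of the list is optimal up to a constant factor in the exponent. The problem is a large-field variant of learning subspaces with noise (Dodis et al., 2009) and of robust subspace recovery (Hardt and Moitra, 2013). Appendix D proves the corresponding lower bound for statistical-query algorithms.

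### 6.2 A lower bound for polynomial-time learners

**Theorem 15 (conditional lower bound).** *Assume Hypothesis 14. For every polynomial-time learner, there is a constant $\alpha>0$ such that the following holds for all sufficiently large $d$. On some table of Littlestone dimension at most $d$ and some realizable sequence, the learner makes at least $2^{\alpha\sqrt{d/\log d}}$ mistakes in expectation.*

*Proof.* Suppose that the learner uses time $O(N^c)$ per round, where $c\ge1$. We enforce this bound on all inputs with a clock. Fix $J\ge2$, let $\kappa=\lceil20cJ/\beta\rceil$, and let $Q\to\infty$ through the powers of 4. For $1\le j\le J$, define
$$q_j=Q^{(8\kappa)^{j-1}},\qquad D_j=(8\kappa)^{J-j+1},\qquad E_j=10JD_j.$$
Note that $\Lambda=q_j^{D_j}$ does not depend on $j$. We use two operations on tables.

*Concatenation.* Let $A$ be a table and, for each row $u$ of $A$, let $B_u$ be a table of the same shape. Their concatenation has rows $(u,u')$. It has a column for each column $x$ of $A$, with entry $A(u,x)$. It also has a column for each pair $(\hat u,x)$, with entry $\mathbb 1[u=\hat u]\,B_{\hat u}(u',x)$.

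*Masking at level $j$.* Let $G$ be a table, and let $(v_i)$ be a null or planted list with parameters $q_j,\kappa,D_j,E_j$. The masked table has one row for each position $i$, which is assigned a uniformly random row $\rho(i)$ of $G$. Each column $x$ of $G$ has $\Lambda^2$ *copies*, each with an independent uniform linear functional $\ell$. The entry of row $i$ in such a copy is $G(\rho(i),x)\,\mathbb 1[\ell(v_i)=0]$. For a planted list, a copy is *true* if its functional vanishes on $L$.

We now define random *dead* and *live* tables of each level. A live table of level $j$ comes with a target row and a sequence of $2^j$ examples.

- At level 0, both tables have one column and two rows, with entries 0 and 1. The target is uniform, and the single example carries its label.
- A dead table of level $j$ is a concatenation of independent dead tables of level $j-1$, masked with a null list.
- For a live table of level $j$, let $A$ be live with target $u^*$, let $B_{u^*}$ be an independent live table, and let all other $B_u$ be independent dead tables, all of level $j-1$. The target of their concatenation is the pair of targets. Its sequence is that of $A$, followed by that of $B_{u^*}$ on the columns $(u^*,x)$. Mask the concatenation with a planted list. Replace each point of the sequence by its first true copy, and replace the target by a planted row assigned to it.

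The required copies and rows exist with probability $1-o(1)$. Indeed, each copy is true with probability $1/\Lambda$, and the concatenation has at most $q_j^{1/4}$ rows. If they do not exist, we use the first copy or row.

Every table has fewer than $\Lambda$ rows, and a table of level $j$ has at most $\Lambda^{3j}$ columns. Call an algorithm *feasible* if it runs in time $O(\Lambda^{5cJ})$. Sampling any of these tables is feasible, and so is running the learner on it for $2^J$ rounds. By Hypothesis 14, feasible algorithms cannot distinguish null from planted lists at any level.

We prove two claims by induction on $j$. Both are immediate at level 0.

*Claim 1. Given only the table, feasible algorithms distinguish live from dead with advantage $o(1)$.*

Starting from a live table, first replace the planted list by a null list. Next, replace $B_{u^*}$ by a dead table. The tables $B_u$ are now independent of $u^*$, so we can finally replace $A$ by a dead table. In each step, a distinguisher can sample all the other components itself. Each step therefore changes the acceptance probability by $o(1)$, by the hypothesis or by induction.

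*Claim 2. In every round, given the live table, the earlier examples and the current point, a feasible algorithm predicts the label with probability at most $1/2+o(1)$.*

A predictor for the concatenation can sample the planted mask itself and translate points into true copies. It thus suffices to consider the concatenation. For a round in the second half, a predictor for $B_{u^*}$ can sample $A$, its target, its sequence and the dead tables, so the claim follows by induction. For a round in the first half, replacing $B_{u^*}$ by a dead table changes the success probability by $o(1)$, by Claim 1. After this replacement, all $B_u$ can be sampled without knowing $u^*$, so the claim follows by induction applied to $A$.

By Claim 2, the learner makes $(1/2-o(1))2^J$ mistakes or more in expectation on a live table of level $J$. In Appendix C, we show that this table has dimension $O(J\kappa+J^2\log\kappa)=O(J^2\log J)$ with probability $1-o(1)$, where the constants depend only on $c$ and $\beta$. By averaging, some table of this dimension has a realizable sequence that forces $2^J/3$ expected mistakes. Taking $J=\Theta(\sqrt{d/\log d})$ completes the proof. ∎

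**Open Question.** Does the conclusion of Theorem 15 follow from a standard worst-case assumption, such as the Exponential Time Hypothesis?

## 7 Conclusion and Future Work

We have shown that polynomial-time online learning does not require exponentially many mistakes in the Littlestone dimension: $2^{O(\sqrt d\log d)}$ mistakes suffice, even in almost linear time. Under the planted subspace hypothesis, no polynomial running time improves the exponent $1/2$.

Besides the question above, two problems remain. The first is to close the logarithmic gap between the exponents of Theorems 12 and 15. The second is to decide whether a deterministic polynomial-time learner can make $2^{o(d)}$ mistakes, since our learner relies on randomness for both its pools and its sparse tests.

## Appendix A. Proof of Lemma 9

Fix $S'\supseteq S$ with $|S'|\le M$. For a node of level $i$ with path $P$, write
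$$a=\Psi_i(S\cup P),\qquad a'=\Psi_i(S'\cup P)\le a.$$
Call the node *intact* if $i\ge1$ and $a'>(1-1/K)a$.

At an intact node, let $r=a'/a$, $g(x)=g_i(S\cup P,x)$ and $g'(x)=g_i(S'\cup P,x)\le g(x)$. Call $x\in W_i$ *faithful* if
$$g'(x)^p\ge\frac{r^p}2\,g(x)^p\qquad\text{and}\qquad\pi(x)\ge\frac{r^p}{4w}.$$
Summing over the points with $g(x)>0$, we have
$$\sum_x\pi(x)\,\big(g'(x)/g(x)\big)^p=r^p.$$
Points violating the first condition contribute at most $r^p/2$ to this sum, and points violating the second contribute at most $r^p/4$. The faithful points therefore have $\pi$-mass at least $r^p/4$.

By (3), each draw is faithful with probability at least $N^{-\epsilon/(2d)}/8$, even if its probabilities are only at least $\pi/2$. Hence an intact node draws no faithful point with probability at most $\exp(-N^{\epsilon/(2d)}/8)$. Take a union bound over the samples $S'$ and the at most $(2s)^k$ internal nodes. With probability at least $1-\zeta$, for every $S'$, every intact node draws a faithful point. Assume that this event holds.

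Let $\gamma=1/(20k)$. We show by induction on $i$ that the value $v$ of a node on $S'$ satisfies
$$v\ge(1-i\gamma)\,a-K(a-a').\tag{5}$$
If $i=0$, then $v=a'$, and (5) holds because $K\ge1$. If $i\ge1$ and the node is not intact, the right-hand side is at most 0.

Otherwise, let $x$ be a faithful drawn point, and put $\eta=1/K+\ln(4w)/p$. The two conditions give
$$g'(x)\ge r\,2^{-1/p}g(x)\ge(r-1/p)\,g(x),\qquad g(x)\ge r\,(4w)^{-1/p}a\ge(1-\eta)\,a.$$
Adding (5) for the two children of $x$ yields
$$v\ge(1-(i-1)\gamma)\,g(x)-K\big(g(x)-g'(x)\big)\ge b\,g(x),$$
where $b=1-(i-1)\gamma-K(1-r)-K/p\le1$.

If $b\ge0$, then $v\ge b(1-\eta)a\ge(b-\eta)a$. If $b<0$, then $v\ge(b-\eta)a$ holds because $v\ge0$. By (3), $K/p+\eta\le\gamma$. Hence $b-\eta\ge1-i\gamma-K(1-r)$, which proves (5).

Finally, suppose that $\Psi_j(S')\ge(1-1/(20K))\Psi_j(S)$. At the root, (5) and (4) give
$$v\ge(0.95-0.05)\,\Psi_j(S)\ge0.9\,V_j(S),$$
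so $F'$ accepts $S'$. ∎

## Appendix B. Estimates for Proposition 11

### B.1 Failure probability

Let $\lambda=\ln N$. By (2), $\lambda/d\ge Cd$ and $\lambda/d\ge\sqrt{C\lambda}$. Since $\ln M=O_\epsilon(d)$, a sufficiently large $C$ ensures both
$$N^{\epsilon/(4d)}\ge M\qquad\text{and}\qquad N^{\epsilon/(4d)}\ge1000\lambda^2.$$
Thus $N^{\epsilon/(2d)}/8\ge125M\lambda^2$. On the other hand,
$$\ln\!\big(3N(\Delta+1)M(2n+1)^M(2s)^k\big)\le100M\lambda^2.$$
It follows that $3(\Delta+1)M\zeta\le1/N$.

### B.2 Running time

By (2), each of $4^{8d}$, $(\Delta+1)M$ and $M+10d$ is at most $N^\epsilon$. By (1) and Lemma 8, evaluating the test of any call takes at most $(2s)^{8d}\le N^{9\epsilon}$ evaluations of $F_{\mathcal H}$. Each of these concerns at most $M+10d$ examples and takes time $O(mN^\epsilon)$.

A call evaluates its test on $2n$ samples to compute $Z$. In a leaf call, this also tabulates all predictions. A phase evaluates the test on at most $2(2w)^k\le N^{2\epsilon}$ samples to compute all the values $V_i$ and $\Psi_i$ that it needs. There are at most $N^\epsilon$ calls and at most $N^\epsilon$ phases.

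The values $\Psi_i$ are used only for sampling. By Lemma 9, it suffices to compute each $g_i$ to relative error $1/(8p)$ and round the resulting probabilities. All nonzero values lie in $[1,2^{k+2}]$, and relative errors accumulate additively over the $k$ levels. Hence $\mathrm{polylog}\,N$ bits of precision suffice.

The total time is at most
$$N^\epsilon\cdot(2n+N^{2\epsilon})\cdot N^{9\epsilon}\cdot mN^\epsilon\cdot\mathrm{polylog}\,N=O(N^{1+14\epsilon}).\qquad∎$$

## Appendix C. Littlestone dimension of live tables

**Lemma 16 (sparsity of masks).** *With probability $1-o(1)$, every mask used in a live table of level $J$ has the following properties, where $q,D,E$ are its parameters.*

1. *Any $4\kappa$ distinct columns are all labeled 1 by fewer than $15JD$ unplanted rows.*
2. *If the mask is planted, every copy that is not true is labeled 1 by fewer than $3D$ planted rows.*

*Proof.* There are at most $\Lambda^{12J\kappa}$ sets of $4\kappa$ columns. If the functionals of such a set have rank less than $2\kappa$, then at least $2\kappa$ of them lie in the span of their predecessors. Since $E-4\kappa\ge9JD$, this has probability at most $2^{4\kappa}\Lambda^{-18J\kappa}$.

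If the rank is at least $2\kappa$, each unplanted vector lies in the common kernel independently with probability at most $q^{-2\kappa}$. The kernel then contains $15JD$ of them with probability at most $(q^\kappa q^{-2\kappa})^{15JD}=\Lambda^{-15J\kappa}$. The first property thus fails with probability $O(\Lambda^{-3J\kappa})$ per mask, and there are at most $\Lambda^J$ masks.

For the second property, $L$ has at most $q^D$ hyperplanes. Each contains $3D$ planted vectors with probability at most $(\sqrt q/q)^{3D}$. The failure probability is at most $\Lambda^{-1/2}$ per planted mask, and there are fewer than $2^J$ such masks. ∎

Assume these properties, and let
$$d_0=4\kappa+\log_2(15JD_1)=O(\kappa+J\log\kappa).$$
We bound dimensions by describing learners, using Theorem 1. The unplanted rows of any masked table have dimension at most $d_0$: predict 0 on new points until $4\kappa$ mistakes have occurred, and then run Halving. In particular, every dead table has dimension at most $d_0$.

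We claim that the rows of a live table of level $j$ can be partitioned into fewer than $2^{j+1}$ parts, each of dimension at most $b_j=1+3jd_0$. This is clear for $j=0$. For $j\ge1$, first consider the concatenation.

- The rows $(u^*,u')$ inherit the partition of $B_{u^*}$, since they are constant on all other columns.
- The rows $(u,u')$ with $u\ne u^*$ are grouped by the part of $A$ that contains $u$. For such a group, run an optimal learner for that part on the columns of $A$, and predict 0 elsewhere. A mistake elsewhere reveals $u$, after which only the dead table $B_u$ remains to be learned. The group therefore has dimension at most $b_{j-1}+1+d_0$.

Now apply the mask. The unplanted rows form one part. The planted rows are grouped by the part that contains their assigned row. For such a group, run an optimal learner for that part on the true copies, and predict 0 elsewhere. A mistake elsewhere leaves fewer than $3D_j$ rows, on which we run Halving. This adds at most $1+\log_2(3D_j)\le d_0$ mistakes.

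We obtain at most $2(2^j-1)+1$ parts, each of dimension at most $b_{j-1}+1+2d_0\le b_j$. This proves the claim. By Lemma 2, a live table of level $J$ has dimension at most
$$6b_J+2(J+1)=O(J\kappa+J^2\log\kappa).\qquad∎$$

## Appendix D. Planted subspaces and statistical queries

Given $f:\mathbb F_q^E\to\{0,1\}$ with mean $\nu$ under the input distribution, the oracle $\mathrm{VSTAT}(t)$ of Feldman et al. (2017) may return any value within $\max\{1/t,\sqrt{\nu(1-\nu)/t}\}$ of $\nu$. An entry of a planted list is uniform on $L$ with probability $\delta=q^{1/2-\kappa}$ and uniform on $\mathbb F_q^E$ otherwise.

**Proposition 17.** *Fix $\kappa\ge2$ and $E\ge2D$. An algorithm making at most $q^{(\kappa-2)D}$ queries to $\mathrm{VSTAT}(q^\kappa)$ cannot distinguish this distribution, for uniformly random $L$, from the uniform distribution with advantage better than $o(1)$.*

*Proof.* Answer each query $f$ with its uniform mean $\mu$ whenever this is permitted. By symmetry, assume that $\mu\le1/2$, and let $\mu_L$ be the mean of $f$ on $L$. The planted mean $\nu$ satisfies $\nu(1-\nu)\ge\mu/8$. The answer $\mu$ is therefore forbidden only if
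$$\delta\,|\mu_L-\mu|>\max\big\{q^{-\kappa},\sqrt{\mu/(8q^\kappa)}\big\}.$$
For large $q$, this requires $\mu<8q^{1-\kappa}$ and $\mu_L>q^{-1/2}$.

Draw $D$ uniform vectors from $L$. If $\mu_L>q^{-1/2}$, they are linearly independent and all satisfy $f$ with probability at least $(q^{-1/2}-1/q)^D\ge(q^{-1/2}/2)^D$. Over a random $L$, conditioned on linear independence, they form a uniform independent tuple in $\mathbb F_q^E$. They then all satisfy $f$ with probability at most $2\mu^D$.

Hence a fixed query has a forbidden answer with probability at most $2(16q^{3/2-\kappa})^D=o(q^{-(\kappa-2)D})$. A union bound over the queries made when all answers are uniform means completes the proof. ∎
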